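# Removing the Dual Perturbation Test From the Augmented Lagrangian Filter Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The augmented Lagrangian filter method of Chiang, Huang, and Zavala regularizes the dual block of the Newton system. Its theory requires a test that ties the regularization to the constraint violation, while its case study keeps the regularization constant. We determine what happens when the test is removed. Suppose that iterates, multipliers, steps, and Hessian approximations are bounded, and that restoration moves by at most a multiple of the violation. Then every limit point is feasible, and its squared stationarity error is at most an explicit constant times a product of two factors. One is the residual of the linearized constraints, and the other measures how much restoration raises the augmented Lagrangian. The bound is sharp up to a constant. The test makes the first factor vanish, and we give a multiplier correction that makes the second vanish. With bounded Hessian approximations, the corrected method drives the KKT residual to zero for every constant regularization, provided that the violation satisfies a Polyak–Łojasiewicz inequality on a compact sublevel set containing the starting point in its interior. The objective may be nonconvex and the constraints redundant. Counterexamples show that convergence can fail without the correction, with the objective in the filter, or with unsafeguarded multipliers.**

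***Index Terms*—Augmented Lagrangian, dual regularization, filter, global convergence, nonconvex.**

## I. Motivation

Placing $-I/\delta$ in the dual block of a Newton system allows the multipliers to be eliminated and the step to be computed by Cholesky factorization. This is attractive on embedded platforms [1] and in optimal control [2]. Chiang, Huang, and Zavala [1] globalize such steps with a filter whose entries are the constraint violation and the augmented Lagrangian (AL).

Their analysis rests on the *dual perturbation test* (DPT), which requires $\delta\ge\|p\|/(\beta\|c\|)$. Here $p$ is the multiplier step, $c$ is the constraint value, and $\beta<1$. At a feasible point with $p\neq0$, only the unregularized system passes. The parameter study in [1], in contrast, holds $\delta$ fixed throughout each run. We therefore ask whether the test is needed, and what can replace it. The difficulty is that, without DPT, a step from a nearly feasible point can increase the violation at first order. The filter may then shorten the steps until the iterates stall.

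The line-search filter analyses that we know use steps that reduce the linearized violation [1], [3], or adjust the regularization during the run [4]. The AL filter of [5] and the stabilized method of [6] also adjust their penalty parameters. A Lagrangian was used as a filter entry in [7] to obtain fast local convergence. Outside the filter setting, the linearized AL method of [8] converges with a constant $\delta$ if the Jacobian has full rank and $\delta$ exceeds a problem-dependent threshold. An accuracy-independent penalty with classical multiplier updates is studied in [9]. These two works give complexity analyses and use no restoration phase. Our results are asymptotic and do use one.

In this work, we show that the regularization need not be controlled at all if restoration also corrects the multipliers.

1) For bounded runs with local restoration, Theorem III.1 bounds the stationarity error of *every* limit point, for any regularization sequence and with no constraint qualification.
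2) For bounded Hessian approximations and under Assumption B below, Theorem III.2 proves convergence with any constant $\delta>0$. If the Jacobian has full row rank, the correction costs one backsolve per restoration. To our knowledge, this is the first such theorem for a filter method.
3) Three examples show why the ingredients are needed. The last also shows that the feasibility theorem of [1] needs an additional hypothesis, even when DPT holds.

Several tools are borrowed. The restoration bound in Assumption A comes from inexact restoration [10]. Lemma III.2 adapts an argument of Gonzaga, Karas, and Vanti [11], who also obtain stationarity of all limit points for a filter with tangential steps. Re-estimating multipliers after restoration is a known implementation device [12]. Our contribution is to show that it can take the place of DPT.

Section II states the algorithm, Section III analyzes it, and Section IV presents the examples.

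## II. Algorithmic Development

### A. Basic Notation

We consider
$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and fix $\rho\ge0$. Define
$$\theta=\|c\|,\qquad h=\tfrac12\theta^2,\qquad L=f+y^Tc,\qquad AL=L+\rho h.$$
We write $\nabla L$ for $\nabla_xL$ and measure stationarity by $\chi(x):=\min_y\|\nabla L(x,y)\|$. A subscript $k$ denotes evaluation at $(x_k,y_k)$.

The step solves
$$\begin{bmatrix}B_k&A_k^T\\A_k&-\delta_k^{-1}I\end{bmatrix}\begin{pmatrix}d_k\\p_k\end{pmatrix}=-\begin{pmatrix}\nabla L_k\\c_k\end{pmatrix},\tag{1}$$
where $\delta_k\in(0,\infty]$ and the symmetric matrix $B_k$ includes any primal regularization. Throughout, as in [1], the system is nonsingular and there are constants $M,\kappa>0$ with
$$\|B_k\|\le M,\qquad d_k^TB_kd_k\ge\kappa\|d_k\|^2.\tag{2}$$
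For finite $\delta_k$, any $\kappa I\preceq B_k\preceq MI$ qualifies. The residual of the linearized constraints is
$$r_k:=\|c_k+A_kd_k\|=\|p_k\|/\delta_k.$$
DPT is the condition $r_k\le\beta\theta_k$. *We do not impose it.*

Let $\theta_k(\alpha)$ and $AL_k(\alpha)$ be the values at the trial point $(x_k+\alpha d_k,y_k+\alpha p_k)$. The model of the change in $AL$ is
$$m_k(\alpha):=\alpha\nabla L_k^Td_k+\alpha p_k^T(c_k+\alpha A_kd_k)+\alpha\rho\,c_k^TA_kd_k.$$

### B. Filter Line-Search Algorithm

Fix $\lambda,\gamma,\eta\in(0,1)$, $\kappa_h>0$, $s_h>1$, $0<\tau_1\le\tau_2<1$, and a finite $\theta_{\max}>\theta(x_0)$. In the notation of [1], $\lambda^2=1-\gamma_h$. The initial filter and the region associated with iterate $k$ are
$$\mathcal F_0=\{(\theta,\ell):\theta\ge\theta_{\max}\},\qquad Q_k=\{(\theta,\ell):\theta\ge\lambda\theta_k,\ \ell\ge AL_k-\gamma h_k\}.$$
The switching and Armijo conditions are
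$$\text{SC: }\ -m_k(\alpha)>\kappa_hh_k^{s_h},\qquad\text{AC: }\ AL_k(\alpha)\le AL_k+\eta m_k(\alpha).$$
The minimum step size $\alpha_k^{\min}\in[0,1)$ vanishes exactly when $\theta_k=0$. When $m_k'(0)<0$, it is at most a fixed multiple of $\theta_k/|m_k'(0)|$.

**Iteration $k$**

1) **Compute Step.** Solve (1). If $\theta_k=0$ and $d_k=0$, stop with the KKT pair $(x_k,y_k+p_k)$.
2) **Line Search.** Start from $\alpha=1$ and reduce $\alpha$ by factors in $[\tau_1,\tau_2]$ while $\alpha>\alpha_k^{\min}$. Accept the first trial point whose pair $(\theta_k(\alpha),AL_k(\alpha))$ lies outside $\mathcal F_k$ and satisfies one of the following.
   - *L-iteration:* SC and AC hold. Set $\mathcal F_{k+1}=\mathcal F_k$.
   - *h-iteration:* SC fails and the pair lies outside $Q_k$. Set $\mathcal F_{k+1}=\mathcal F_k\cup Q_k$.
3) **Restoration.** If no trial point is accepted, set $\mathcal F_{k+1}=\mathcal F_k\cup Q_k$. Find $(x_{k+1},y_{k+1})$ with $\theta_{k+1}<\lambda\theta_k$ and with its pair outside $\mathcal F_{k+1}$.

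We also allow *forced* restorations, which skip Steps 1 and 2, provided that no two are consecutive. A forced restoration with $\theta_k=0$ changes only $y$ and leaves the filter unchanged.

Let $\alpha_k$ be the accepted step size and $\mathcal A$ the set of iterations that add $Q_k$ to the filter. At a feasible point, (4) and (5) below show that the line search ends in an L-iteration. Hence $\theta_k>0$ for $k\in\mathcal A$, and $\theta$ is bounded away from zero on each $\mathcal F_k$. By construction,
$$(\theta_k,AL_k)\notin Q_j\quad\text{whenever }j\in\mathcal A,\ j<k.\tag{3}$$

*Assumption A:* The run is infinite, and $x_k,y_k,d_k,p_k$ are bounded. Restoration is *local*: $\|x_{k+1}-x_k\|$ is at most a fixed multiple of $\theta_k$.

Two numbers describe such a run:
$$\bar r:=\limsup r_k,\qquad \nu:=\limsup\frac{\max\{0,AL_{k+1}-AL_k\}}{\theta_k}.$$
The first limit is taken over line searches. The second is taken over restorations with $\theta_k>0$, and $\nu:=0$ if there are finitely many.

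### C. Restoration With Multiplier Correction

Fix any finite $\delta>0$ and let $D(x):=\delta(I+\delta A(x)^TA(x))^{-1}$. A *sweep* is the update
$$y\leftarrow y-A_kD(x_k)\nabla L(x_k,y).$$
Restoration first computes $y_{k+1}$ by one of two rules.

- **Rule I.** Apply one sweep to $y_k$. No restoration is forced.
- **Rule II.** Apply $N_k=\lceil\min\{\log(k+2),1/\theta_k\}\rceil$ sweeps to $y=0$. Force a restoration whenever $\|y_k-\bar y\|>\Delta$. Here $\Delta>0$ is fixed and $\bar y$ is the multiplier last returned by restoration, initially $y_0$.

It then starts from $u=x_k$ and takes Levenberg–Marquardt steps
$$u\leftarrow u-tD(u)\nabla h(u)$$
until Step 3 is satisfied. The length $t$ is the largest of $1,\frac12,\frac14,\dots$ that lowers $h$ by at least $\frac t4\nabla h^TD\nabla h$. The sweeps use the same Cholesky factor as the first of these steps.

*Assumption B:* The set $X=\{x:\theta(x)\le\theta_{\max}\}$ is compact, and $\|A^Tc\|\ge\sigma\|c\|$ on $X$ for some $\sigma>0$.

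This Polyak–Łojasiewicz inequality is a standard condition (see, e.g., [13]). It holds if $A$ has full row rank on the compact set $X$, and it also permits redundant constraints.

## III. Proof of Global Convergence

We first work under Assumption A with an arbitrary restoration procedure. In Section III-D, we verify that assumption for the procedure of Section II-C. The letter $C$ denotes constants independent of $k$ and $\alpha$.

### A. Step Computation

*Lemma III.1:* Under Assumption A, for $\alpha\in[0,1]$,
$$m_k(\alpha)\le\alpha(-\kappa\|d_k\|^2+C\theta_k),\tag{4}$$
$$|AL_k(\alpha)-AL_k-m_k(\alpha)|\le C\alpha^2\|d_k\|^2,\tag{5}$$
$$\theta_k(\alpha)\le\theta_k+\alpha r_k+C\alpha^2.\tag{6}$$
Moreover, $AL_{k+1}\le AL_k$ for $k\notin\mathcal A$, and $AL_{k+1}\le AL_k+C\theta_k$ for $k\in\mathcal A$.

*Proof:* The two rows of (1) give
$$\frac{m_k(\alpha)}\alpha=-d_k^TB_kd_k-(1-\alpha)\frac{\|p_k\|^2}{\delta_k}+(2-\alpha)p_k^Tc_k+\rho c_k^TA_kd_k,\tag{7}$$
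which implies (4). Taylor's theorem gives (5). It also gives (6), because $c_k+\alpha A_kd_k=(1-\alpha)c_k+\alpha(c_k+A_kd_k)$.

An L-iteration lowers $AL$, and a restoration with $\theta_k=0$ leaves it unchanged. In an h-iteration, (4) and the failure of SC give $\alpha_k\|d_k\|^2\le C\theta_k$. By (4) and (5), $AL$ then rises by at most $C\theta_k$. The same bound holds in restoration, since restoration is local, lowers $\theta$, and has bounded multipliers. ■

### B. Feasibility

*Lemma III.2:* Under Assumption A, $\theta_k\to0$ and $AL_k$ converges to a limit $\bar f$.

*Proof:* Suppose that the pairs $(\theta_k,AL_k)$, $k\in\mathcal A$, had a limit point with $\theta>0$. One of them would then lie in the region $Q_j$ of an earlier one, contrary to (3). Hence
$$\Theta_K:=\sup\{\theta_j:j\in\mathcal A,\ j\ge K\}\to0,$$
where the supremum of the empty set is zero.

Let $k>K$ with $AL_k>AL_K$, and set $k_0=k$. As long as $AL_{k_i}>AL_K$, let $k_{i+1}$ be the last index in $[K,k_i)$ at which $AL$ is smaller than $AL_{k_i}$. Iteration $k_{i+1}$ raises $AL$ to at least $AL_{k_i}$. By Lemma III.1 and (3),
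$$k_{i+1}\in\mathcal A,\qquad AL_{k_i}-AL_{k_{i+1}}\le C\theta_{k_{i+1}},\qquad\theta_{k_i}<\lambda\theta_{k_{i+1}}.$$
The construction ends at an index where $AL\le AL_K$. Summing gives
$$AL_k\le AL_K+C\Theta_K/(1-\lambda).$$
Thus $\limsup AL_k\le\liminf AL_k$, and the bounded sequence $AL_k$ converges.

In L-iterations, $\eta\kappa_hh_k^{s_h}\le AL_k-AL_{k+1}\to0$. Every other iteration belongs to $\mathcal A$ or has $\theta_k=0$. ■

### C. Optimality

*Lemma III.3:* Let Assumption A hold, and let $\epsilon>0$ and $0<a<\eta\kappa\epsilon^2$. At every sufficiently late line search with $\|d_k\|\ge\epsilon$, we have $\eta m_k(\alpha)\le-a\alpha$ on $[0,1]$. If a step is accepted there, the iteration is an L-iteration and
$$AL_{k+1}\le AL_k-a\alpha_k.\tag{8}$$

*Proof:* The first claim follows from (4) and $\theta_k\to0$. If SC fails at $\alpha$, then $\alpha\le Ch_k^{s_h}$. Such a step changes $\theta$ and $AL$ by $O(h_k^{s_h})=o(h_k)$. Its pair therefore lies in $Q_k$, and it is rejected. ■

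The next lemma replaces the usual argument that short steps reduce the violation. We examine trial steps of a fixed length. Along them the violation may grow, but $AL$ falls fast enough to pass below the recent filter entries, unless those entries lie far below $\bar f$.

*Lemma III.4:* Let Assumption A hold, and suppose that $\|d_k\|\ge\epsilon>0$ at all sufficiently late line searches. Let $0<a<\eta\kappa\epsilon^2$, and let $\mu>0$ satisfy $\mu\bar r<\lambda a$. Then $AL_j<\bar f-\mu\theta_j$ for infinitely many $j\in\mathcal A$.

*Proof:* Suppose not. Choose $\mu'>\mu$ and $r'>\bar r$ with $\mu'r'<\lambda a$. Since $\theta_j\to0$, there is $J$ such that
$$AL_j-\gamma h_j\ge\bar f-\mu'\theta_j\qquad(j\in\mathcal A,\ j\ge J).\tag{9}$$
By (5), (6), and Lemma III.3, we can fix $\hat\alpha\in(0,1]$ so small that, at all late line searches and for $\alpha\le\hat\alpha$, AC holds and
$$AL_k(\alpha)\le AL_k-a\alpha,\qquad\theta_k(\alpha)\le\theta_k+r'\alpha.$$
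Because $\theta$ is bounded away from zero on $\mathcal F_J$, we can also arrange that these trial pairs lie outside $\mathcal F_J$.

Consider $\alpha\in[\tau_1\hat\alpha,\hat\alpha]$. For large $k$, SC holds and $\alpha>\alpha_k^{\min}$. If the trial pair belongs to some $Q_j$ with $j\in\mathcal A$ and $j\ge J$, then (9) gives
$$\lambda\theta_j\le\theta_k+r'\alpha,\qquad\bar f-\mu'\theta_j\le AL_k-a\alpha.$$
Eliminating $\theta_j$ yields
$$\Big(a-\frac{\mu'r'}\lambda\Big)\tau_1\hat\alpha\le AL_k-\bar f+\frac{\mu'}\lambda\theta_k.$$
The left side is a positive constant and the right side tends to zero. For large $k$, every step size in $[\tau_1\hat\alpha,\hat\alpha]$ is therefore acceptable.

Backtracking cannot skip this interval, so every late line search succeeds with $\alpha_k\ge\tau_1\hat\alpha$. There are infinitely many line searches, and (8) contradicts the convergence of $AL_k$. ■

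*Theorem III.1:* Under Assumption A, every limit point $x^*$ of $\{x_k\}$ is feasible and satisfies
$$\chi(x^*)^2\le\frac{M^2}{\eta\kappa\lambda(1-\lambda)}\;\nu\,\bar r.\tag{10}$$

*Proof:* Feasibility follows from Lemma III.2. If (10) fails, we can choose positive $\epsilon,a,\mu$ with
$$M\epsilon<\chi(x^*),\qquad a<\eta\kappa\epsilon^2,\qquad\nu<(1-\lambda)\mu,\qquad\mu\bar r<\lambda a.$$
We have $B_kd_k=-\nabla L(x_k,y_k+p_k)$, and $y_k+p_k$ is bounded. Hence there is a ball $\mathcal N$ centered at $x^*$ such that $\|d_k\|\ge\epsilon$ at every line search with $x_k\in\mathcal N$.

Set $V_k:=AL_k+\mu\theta_k$, so that $V_k\to\bar f$. Let $k$ be large with $x_k\in\mathcal N$. By Lemma III.3, there are two cases.

In an L-iteration, (8) shows that $\alpha_k=o(1)$. Then (6) gives
$$V_{k+1}-V_k\le-\big(a-\mu(r_k+C\alpha_k)\big)\alpha_k\le-(1-\lambda)a\alpha_k.$$
In a restoration,
$$V_{k+1}-V_k\le-\big((1-\lambda)\mu-\nu-o(1)\big)\theta_k.$$
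The steps are bounded and restoration is local. In both cases, therefore,
$$V_k-V_{k+1}\ge a'\|x_{k+1}-x_k\|\tag{11}$$
for a constant $a'>0$.

Let $R$ be the radius of $\mathcal N$. Choose a large $K$ with $\|x_K-x^*\|<R/2$ and $V_K-V_k<a'R/2$ for all $k\ge K$. Summing (11) shows by induction that $x_k\in\mathcal N$ for all $k\ge K$. Thus $V_k$ is nonincreasing from $K$ on, and $AL_k\ge\bar f-\mu\theta_k$ for $k\ge K$. This contradicts Lemma III.4. ■

*Corollary III.1:* Under Assumption A, every limit point is a KKT point in each of the following cases:

1) $r_k\le\beta\theta_k$ for some finite $\beta$, not necessarily below one;
2) $\delta_k\to\infty$, however slowly;
3) restoration is called finitely often.

If $\delta_k\equiv\delta$, then $\chi(x^*)\le C\delta^{-1/2}$, where $C$ depends on $\delta$ only through the bounds in (2) and Assumption A.

*Proof:* In the first two cases $\bar r=0$, and in the third $\nu=0$. For constant $\delta$, use $\bar r\le\sup\|p_k\|/\delta$ and the bound on $\nu$ from Lemma III.1. ■

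### D. Constant Regularization

We now let Assumption B hold, let $0<\delta_k\le\delta$, and use the restoration of Section II-C. We use Rule I only if $A$ has full row rank on $X$. All iterates lie in $X$. Define the least-squares residual
$$\omega_k:=\|A_k\nabla L_k\|.$$

*Lemma III.5:* Restoration terminates and is local. Every Levenberg–Marquardt iterate $u$ started from $x\in X$ satisfies
$$u-x=A(x)^Tw+O(\theta(x)^2)\quad\text{for some }\|w\|\le C\theta(x).\tag{12}$$
Moreover, for $x\in X$,
$$c(x)=A(x)A(x)^Tw'+O(\theta(x)^2)\quad\text{for some }\|w'\|\le C\theta(x),\tag{13}$$
and each singular value of $A(x)$ is either at least $\sigma/2$ or at most $C\theta(x)$.

*Proof:* On $X$, the eigenvalues of $D$ lie in a compact subinterval of $(0,\infty)$. The Armijo step lengths are thus bounded below, and each step lowers $h$ by at least a fixed multiple of $\|\nabla h\|^2\ge2\sigma^2h$. Hence $\theta$ decreases geometrically. Since $\theta$ is bounded away from zero on $\mathcal F_{k+1}$, restoration terminates.

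The step from $u$ equals $-t\delta A^T(I+\delta AA^T)^{-1}c$, evaluated at $u$. The whole path therefore has length $O(\theta(x))$. Replacing the leading factor $A(u)^T$ by $A(x)^T$ and summing gives (12), also for the feasible limit $\hat x$ of the path. Expanding $c(\hat x)=0$ about $x$ gives (13).

Let $v$ be a unit right singular vector of $A(\hat x)$ with singular value $s>0$. At $\hat x+tv$, we have $\|c\|=ts+O(t^2)$ and $\|A^Tc\|=ts^2+O(t^2)$. Assumption B yields $s\ge\sigma$. The last claim now follows from $\|A(x)-A(\hat x)\|\le C\theta(x)$. ■

*Lemma III.6:* An infinite run satisfies Assumption A. There is $q<1$ such that, along restorations,
$$\omega_{k+1}\le q\,\omega_k+o(1).\tag{14}$$

*Proof:* Eliminating $p_k$ from (1) and using (2) gives
$$\kappa\|d_k\|\le\|\nabla L_k\|+\delta\|A_k^Tc_k\|,\qquad\|p_k\|\le\delta(\theta_k+\|A_k\|\|d_k\|).\tag{15}$$
It therefore suffices to bound the multipliers. Put $P_k=(I+\delta A_kA_k^T)^{-1}$. A sweep maps $y$ to $P_k(y-\delta A_kg_k)$, and it multiplies $A_k\nabla L(x_k,y)$ by $P_k$.

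*Rule I.* Full row rank gives $\|P_k\|\le q<1$. Hence $\|y_{k+1}\|\le q\|y_k\|+C$ in restoration. At a line search, let $z=y_k+p_k$. By (1) and (2),
$$\frac{z^Tp_k}{\delta_k}=z^Tc_k-g_k^Td_k-d_k^TB_kd_k\le C\|z\|+C-\frac\kappa2\|d_k\|^2.$$
Also, $M\|d_k\|\ge\|A_k^Tz\|-\|g_k\|\ge\|z\|/C-C$. Thus $z^Tp_k<0$ once $\|z\|$ exceeds a constant $Y_0$, and then $\|z\|<\|y_k\|$. An accepted step therefore has $\|y_{k+1}\|\le\max\{Y_0,\|y_k\|\}$, so the multipliers are bounded. By locality, restoration gives $\omega_{k+1}\le q\omega_k+C\theta_k$.

*Rule II.* Here $y_{k+1}=-\delta\sum_{i=1}^{N_k}P_k^iA_kg_k$. A singular value $s>0$ of $A_k$ contributes the factor
$$\frac{1-(1+\delta s^2)^{-N_k}}s\le\min\Big\{\frac1s,\ N_k\delta s\Big\}.$$
This is bounded, by Lemma III.5 and $N_k\theta_k\le1+\theta_{\max}$. The returned multipliers are thus bounded. Line searches start within $\Delta$ of $\bar y$, so (15) bounds the remaining multipliers. With $q=(1+\delta\sigma^2/4)^{-1}$, Lemma III.5 and locality give
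$$\omega_{k+1}\le\|P_k^{N_k}A_kg_k\|+C\theta_k\le C(q^{N_k}+\theta_k).$$

Under either rule, Lemma III.2 now gives $\theta_k\to0$. Hence $N_k\to\infty$, and (14) follows. ■

*Lemma III.7:* In an infinite run, $\omega_k\to0$.

*Proof:* By (1) and (15), a line search has $\omega_k\le C(\|d_k\|+\theta_k)$, and an accepted step has
$$|\omega_{k+1}-\omega_k|\le C\alpha_k(\|d_k\|+\theta_k).\tag{16}$$
Lemmas III.2 and III.3 imply $\alpha_k\|d_k\|\to0$ along accepted steps. Together with (14), this gives $\omega_{k+1}\le\omega_k+o(1)$ at all iterations.

Fix $\epsilon>0$. At late line searches with $\omega_k\ge\epsilon$, the norm $\|d_k\|$ is bounded away from zero, so Lemma III.3 applies with some $a>0$. Put $U_k:=AL_k+\zeta\omega_k$. By (8) and (16), we can choose $\zeta>0$ so small that $U_k$ does not increase at late L-iterations with $\omega_k\ge\epsilon$. By Lemma III.1 and (14), each late restoration with $\omega_k\ge\epsilon$ lowers $U_k$ by at least $\zeta(1-q)\epsilon/2$.

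Suppose that $\omega_k\ge\epsilon$ for all large $k$. Since $U_k$ is bounded, there are finitely many restorations. There are also finitely many h-iterations, so $\mathcal A$ is finite. This contradicts Lemma III.4. Hence $\omega_j<\epsilon$ infinitely often.

For large $k$ with $\omega_k\ge\epsilon$, let $j<k$ be the last index with $\omega_j<\epsilon$. Then $U_k\le U_{j+1}$, and
$$\omega_k\le\omega_{j+1}+(AL_{j+1}-AL_k)/\zeta\le\epsilon+o(1).$$
Since $\epsilon$ was arbitrary, the result follows. ■

*Theorem III.2:* Let Assumption B and (2) hold. Let $\delta>0$ be arbitrary and $0<\delta_k\le\delta$; in particular, $\delta_k$ may be constant. Use Rule II, or use Rule I if $A$ has full row rank on $X$. Then the algorithm is well defined. Either it stops at a KKT pair, or its multipliers are bounded and
$$\lim_{k\to\infty}c(x_k)=0,\qquad\lim_{k\to\infty}\nabla L(x_k,y_k)=0.$$

*Proof:* By Lemmas III.5 and III.6, it remains to prove the second limit. In a restoration, $h$ decreases, so
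$$AL_{k+1}-AL_k\le\big[L(x_{k+1},y_k)-L(x_k,y_k)\big]+(y_{k+1}-y_k)^Tc_{k+1}.$$
By (12), the bracket equals $w^TA_k\nabla L_k+O(\theta_k^2)$. By (13) at $x_{k+1}$, the last term equals
$$w'^TA_{k+1}\big[\nabla L(x_{k+1},y_{k+1})-\nabla L(x_{k+1},y_k)\big]+O(\theta_k^2).$$
Using locality once more, we obtain
$$AL_{k+1}-AL_k\le C(\omega_k+\omega_{k+1}+\theta_k)\,\theta_k.$$
Lemma III.7 gives $\nu=0$.

Let $(x^*,y^*)$ be a limit point. Theorem III.1 gives $\chi(x^*)=0$, so $\nabla L(x^*,y^*)$ lies in the range of $A(x^*)^T$. By Lemma III.7, it also lies in the null space of $A(x^*)$. It is therefore zero. ■

*Remark:* The theorem covers values of $\delta$ for which the regularized steps alone are unstable. Take $f=-x^2/2$, $c=x$, $B_k\equiv B\ge\kappa$, and $\delta_k\equiv\delta<1/2$. The linear map $(x,y)\mapsto-(d,p)$ has trace $(2\delta-1)/(B+\delta)<0$ and determinant $\delta/(B+\delta)>0$. Both eigenvalues have negative real part, so no sequence of positive step sizes drives a nonzero $(x,y)$ to the solution. Unless it lands on the solution exactly, the method must call restoration infinitely often on this problem.

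## IV. Case Studies

All three examples use exact Hessians and a constant $\delta_k=\delta$. The constants of Section II-B are arbitrary. In the first two examples, rescaling the variables makes (2) hold for any prescribed $\kappa$.

### A. Restoration Without Multiplier Correction

*Proposition IV.1:* Let $\delta>0$ and $K=72(1+\delta)/\lambda$, and consider
$$\min\ \tfrac12(x_1-Kx_2)^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_2=0.$$
Let restoration move $x_2$ toward zero without changing its sign, and leave $x_1$ and $y$ fixed. This includes exact projection and the Levenberg–Marquardt steps above. Without forced restorations, the iterates converge to a feasible nonstationary point from an open set of starting points $(x,y)$.

*Proof:* Put $u=x_1-Kx_2$, $t=x_2$, and $v=-y$. Then $AL=\frac12u^2+\frac12(1+\rho)t^2-vt$, and a step of size $\alpha$ gives
$$\Delta u=-\alpha u,\qquad\Delta t=\alpha\Big(\frac v{1+\delta}-t\Big),\qquad\Delta v=-\frac{\alpha\delta v}{1+\delta}.$$
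Let $Y\ge4(1+\delta+\rho)\theta_{\max}$. Start with $0<t<\theta_{\max}$ and with $u,v$ within $Y/4$ of $Y$. The following estimates hold as long as $u,v\in[Y/2,2Y]$.

An accepted step has $\alpha Y\le4(1+\delta)\Delta t$. With $E=18(1+\delta)$, it follows that
$$|\Delta u|,\,|\Delta v|\le8(1+\delta)\Delta t,\qquad\Delta AL\ge-\alpha u^2-v\Delta t\ge-EY\Delta t.$$
A restoration that lowers $t$ by $\Gamma$ raises $u$ by $K\Gamma$, and it raises $AL$ by at least $KY\Gamma/2$.

Let $j<k$ be restoration iterations. Let $\Gamma\ge(1-\lambda)t_j$ now be the total decrease of $t$ in the restorations among iterations $j,\dots,k-1$. If $t_k\le t_j/\lambda$, then $t_k-t_j\le\Gamma/\lambda$. Since $K=4E/\lambda$,
$$AL_k-AL_j\ge Y\big[K\Gamma/2-E(\Gamma+t_k-t_j)\big]\ge0,$$
and (3) forces $t_k<\lambda t_j$. Hence $t_k/t_j\notin[\lambda,1/\lambda]$ for any two restorations.

The values of $t$ at which restoration is called therefore sum to at most $\theta_{\max}/(1-\lambda)$. Consequently, the total variations of $t$, $u$, and $v$ are bounded independently of $Y$. For large $Y$, induction shows that $u$ and $v$ never leave $[Y/2,2Y]$.

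The iterates converge and Assumption A holds, so the limit is feasible. It has $x_1\ge Y/2$, whereas the only KKT point is $x=0$. ■

*Remark:* This example shows that (10) is sharp. In the variables $(u,t)$, the same run has $B_k=I$, $M=\kappa=1$, and local restoration. It satisfies
$$\chi(x^*)\ge Y/2,\qquad\bar r\le\frac{2Y}{1+\delta},\qquad\nu\le2(K+1)Y.$$
Thus $\chi(x^*)^2\ge\lambda\nu\bar r/1168$. For every $\delta$, the bound (10) is attained up to a factor depending only on $\eta$ and $\lambda$.

### B. The Objective as Filter Entry

*Proposition IV.2:* Replace $AL$ by $f$ and $m_k(\alpha)$ by $\alpha g_k^Td_k$ in the algorithm, and use Rule I. For every $\delta>0$, there is a strictly convex quadratic program on which the iterates converge to a nonstationary point from an open set of starting points.

*Proof:* Take $f=\frac12(x_1+x_2)^2+\frac12x_2^2+2(1+\delta)x_2$ and $c=x_2$. Put $\tilde y=y+2(1+\delta)$. At $(x_1,x_2,\tilde y)=(1,0,-1)$, system (1) gives $Ad=1/(1+\delta)$ and $g^Td=1$. For small $\epsilon>0$, both quantities remain positive on the box
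$$|x_1-1|<\epsilon,\qquad0<x_2<\min\{\epsilon,\theta_{\max}\},\qquad|\tilde y+1|<3\epsilon.$$
In this box, SC fails and every trial step increases both $\theta$ and the convex function $f$. Restoration is therefore called.

The sweep replaces $\tilde y$ by a convex combination of $\tilde y$ and $-(x_1+2x_2)$. The Levenberg–Marquardt steps shrink $x_2$, keep it positive, and leave $x_1$ fixed. The iterates thus stay in the box and converge to $(x_1,0)$ with $x_1\neq0$. The only KKT point is $x=0$. ■

*Remark:* In these two examples $X$ is a strip, but all iterates and trial points of a run lie in a bounded region. Outside that region, $c$ can be modified so that, on $X$, it is the signed distance to a large smooth closed curve. Assumption B then holds with full rank, and the run is unchanged.

### C. Redundant Constraints Without a Safeguard

Unsafeguarded multipliers are known to cause cycling in the classical AL method [14]. Here they let the iterates pass the filter by lowering $AL$ through $y$ alone.

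*Proposition IV.3:* Let $\beta\in(0,1)$. For every sufficiently large $\delta$, there is a smooth problem with a strongly convex objective and a Jacobian of constant rank that satisfies Assumption B and has the following property. From an open set of starting points, the algorithm without forced restorations accepts every unit step and satisfies (2) and DPT. The steps are bounded and the matrices in (1) are uniformly nonsingular. Nevertheless, $x_k$ approaches a cycle of two infeasible points.

*Proof:* Take $n=1$ and $m=2$. Choose $0<b_1<\theta_{\max}/2$, $b_0=\lambda b_1/2$, and $w=\beta b_0/4$. Let $c=(u(x),\phi(u(x)))$, with smooth functions chosen as follows:

- $u'$ is bounded below by a positive constant, $u=b_0(x-1)$ near $0$, and $u=b_1x$ near $1$;
- $\phi$ is nonincreasing, $\phi(0)=0$, $\phi=2w$ near $-b_0$, and $\phi=-w$ near $b_1$.

The Jacobian has rank one and $X$ is compact. Since $u\phi\phi'\ge0$, we have $|A^Tc|\ge u'|u|$, which gives Assumption B. Also, $\theta(0)<\lambda\theta(1)$ and $\theta(1)<\theta_{\max}$.

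Let $\delta w^2>\kappa+\rho b_1^2+\gamma h(1)$. Choose a strongly convex $f$ with $f'=W_0(x-1)$ near $0$ and $f'=W_1x$ near $1$. Here $W_1=\kappa$, and $W_0\ge\kappa$ will be large.

Near $i\in\{0,1\}$, the Hessian of $L$ is $W_i$, and the unit step gives
$$x^+=1-i-\frac{b_iy_1}{W_i+\delta b_i^2},\qquad y_1^+=\frac{W_iy_1}{W_i+\delta b_i^2},\qquad y_2^+=y_2+\delta c_2(i).$$
Start with $x$ near $0$, $|y_1|$ small, and $y_2$ large. Under unit steps, $y_1\to0$, the iterates approach the cycle $\{0,1\}$, and $y_2$ gains $\delta w$ per cycle. The matrix in (1) takes only two values.

We verify the tests at $x=i$ and $y_1=0$. The inequalities that must persist under perturbation are strict, and they are uniform for large $y_2$ because $c_2$ is locally constant. DPT holds because $r=|c_2(i)|\le2w<\beta\theta(i)$. By (7),
$$m(1)=-W_i+\delta c_2(i)^2-\rho b_i^2.$$

At $i=1$, we have $m(1)>0$, so SC fails. The step is accepted as an h-iteration, because $\theta(0)<\lambda\theta(1)$ and all filter entries come from visits near $1$.

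At $i=0$, SC holds for large $W_0$. The step changes $AL$ by $-3wy_2+O(1)$, so AC holds for large $y_2$. Between successive visits to $1$, $AL$ falls by $\delta w^2>\gamma h(1)$. The trial pair thus lies below all earlier entries, and the step is accepted as an L-iteration. ■

*Remark:* For $\beta\le1/2$, the minimum step size of [1] is below one, so this is also a run of the algorithm in [1]. It contradicts the conclusion $h_k\to0$ of [1, Theorem III.2]. The proof there takes $AL$ to be bounded below along the iterates, which fails here. With Rule II, Theorem III.2 of the present paper applies to the same problem.

## V. Conclusion and Future Work

For bounded runs with local restoration, the AL filter method can stall only if the linearized residual persists and restoration raises the AL in proportion to the violation. DPT rules out the first effect, and a multiplier correction rules out the second. Under Assumption B and (2), the correction gives global convergence with any constant dual regularization.

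We have not proved a convergence rate or bounded the number of restorations, and we report no numerical experiments. It remains open whether restoration eventually stops when $\delta$ is large. The extension to barrier subproblems is also left for future work.
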